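\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Convergence Proof for Stabilized Physics Informed Neural Networks for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate of Jiao, Liu, Yang and Yuan for Stabilized Physics Informed Neural Networks (SPINNs) applied to wave equations. We compare the risk with three times the empirical risk, one level set of the loss at a time. This reduces the statistical error to a count of sign patterns, which follows from linear algebra. No covering numbers, chaining, pseudo-dimension bounds or network approximation theorems are used. We keep the original regularity, network class and error norm, and the sufficient sample size drops from $\eps^{-4(d+3+\delta)}$ to $\eps^{-(4d+6+\delta)}$. The original statement needs one correction. Its proof treats the space-time training points as independent, whereas its empirical risk is written on a product grid. We prove the full statement for independent points. For product grids we show that it is false in general, and we prove it under explicit conditions on the sample sizes.
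\end{abstract}

\section{Introduction}

Wave equations are usually solved on a mesh, which becomes expensive on complicated domains and in high dimension. Physics informed neural networks (PINNs) \cite{raissi} avoid the mesh by training a network to make the residuals of the equation and of its side conditions small at sample points. The basic question for their numerical analysis is how large the network and the sample must be to reach a given accuracy.

For wave equations, error estimates in terms of the training loss were obtained in \cite{qian,zeinhofer}. Jiao, Liu, Yang and Yuan \cite{JLYY} introduced SPINNs, in which the initial position and the boundary data are fitted in $H^1$. Their main result \cite[Theorem 4]{JLYY} prescribes a depth, a width and sample sizes for which a $ReLU^3$ empirical risk minimizer has expected $H^1$ error at most $\eps$. The proof quotes an approximation theorem from \cite{JLYYZ} and expands the loss into 24 terms. Following \cite{JLL}, it realizes derivatives of networks, and their products, as larger networks with three activation functions. It then passes from pseudo-dimension to covering numbers, and by chaining to Rademacher complexity. For elliptic equations, faster statistical rates were obtained in \cite{lu,xu} by means of local Rademacher complexities. The closest of these to our approach is that of Xu, Li and Huang \cite{xu}, who point out that the PINN loss is nonnegative and that an oracle inequality with a leading constant larger than one suffices.

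In this work we use that observation to shorten the proof. A nonnegative loss is the integral of the indicators of its level sets. On a finite sample these indicators form a finite family, so a union bound can replace chaining. To count the family we record which neurons are active. This makes the network and its derivatives polynomial in the weights all at once, so the loss never has to be expanded or represented by another network.

The individual devices have earlier sources, although we prove each in the form we need. The energy estimate is the Rellich multiplier argument, as used by Lasiecka, Lions and Triggiani \cite{LLT}. Approximation by shallow networks through trigonometric polynomials goes back at least to Mhaskar and Micchelli \cite{MM}; see \cite{MSX} for sharper rates. The one-sided symmetrization is that of Zhivotovskiy and Hanneke \cite[Lemmas 4 and 5]{ZH}, which builds on \cite{LRS}. Counting layer by layer is due to Bartlett, Maiorov and Meir \cite{BMM}, and was applied to derivatives of networks in \cite{YYX,lei}. Our bound on sign patterns is a weak form of Warren's theorem \cite{warren}, proved by a standard perturbation from real algebraic geometry \cite{BPR}.

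\medskip
\noindent\textbf{Main contributions}
\begin{itemize}
\item We prove the convergence theorem of \cite{JLYY},
\[
\E\|\hat u-u^*\|_{H^1(\Omega_T)}\le\eps,
\]
for independent training points, in every dimension and for every choice of exponents allowed there (Theorem \ref{thm:main}). We use only textbook analysis and probability, and quote no result on neural networks, learning theory or real algebraic geometry.
\item The same proof bounds the mean square error, needs fewer samples, and works for every depth $\cD\ge2$.
\item The empirical risk in \cite{JLYY} is written on a product grid, whose points are not independent. With that sampling the theorem is false for some of the allowed exponents (Proposition \ref{prop:counter}). We prove a corrected version for grids (Theorem \ref{thm:grid}).
\end{itemize}

Section \ref{sec:method} recalls the method, and Section \ref{sec:analysis} derives its convergence rate from three estimates, which are proved in the Appendix. Section \ref{sec:grid} treats product grids and is not needed for the main theorem. Section \ref{sec:conclusion} concludes.

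\section{The Stabilized PINNs method}\label{sec:method}

\subsection{Preliminary}

Let $\Omega=(0,1)^d$ and $\Omega_T=\Omega\times[0,T]$. We write $z=(x,t)$ and $\Box=\partial_t^2-\Delta$. The symbol $\nabla$ denotes the spatial gradient, and $\nabla_\tau$ its tangential part on a face of $\Omega$. The norm $\|\cdot\|_{C^k}$ is the largest supremum of a partial derivative of order at most $k$, taken over $\overline{\Omega_T}$ unless another domain is indicated. For a measure $\mu$ we abbreviate $\int h\,d\mu$ to $\mu h$.

Let $\rho(s)=\max\{s,0\}^3$. A $ReLU^3$ network of depth $\cD$ and width $\cW$ is a function
\[
u_\theta=A_{\cD}\circ\rho\circ A_{\cD-1}\circ\cdots\circ\rho\circ A_1:\R^{d+1}\to\R ,
\]
where the $A_l$ are affine, $\rho$ acts coordinatewise, and each of the $\cD-1$ hidden layers has $\cW$ neurons. Narrower layers are obtained by setting weights to zero. The vector $\theta\in\R^p$ lists all weights and biases, and no bound is imposed on it. Since $\rho\in C^2$, every network is $C^2$.

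\subsection{Stabilized PINNs for wave equations}

We consider the problem
\begin{equation}\label{eq:wave}
\Box u=f\ \text{ in }\Omega_T,\qquad u(\cdot,0)=\varphi,\quad u_t(\cdot,0)=\psi\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega\times[0,T],
\end{equation}
under the hypothesis of \cite[Theorem 4]{JLYY}.

\begin{assumption}\label{ass}
Problem \eqref{eq:wave} has a solution $u^*\in C^3(\overline{\Omega_T})$.
\end{assumption}

This assumption is in force throughout. We fix a depth $\cD\ge2$. The letter $C$ denotes positive constants that depend only on $d$, $T$, $\cD$ and an upper bound for $\|u^*\|_{C^3}$. In particular $p\le C\cW^2$. The admissible class is
\[
\cP=\{u:\ u\text{ is a network of depth }\cD\text{ and width }\cW,\ \|u\|_{C^2}\le2\|u^*\|_{C^2}\}.
\]
With $v=u-u^*$, the three loss densities of SPINNs are
\begin{align*}
\ell_1(u)&=(\Box v)^2 &&\text{on }\Gamma_1=\Omega_T,\\
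\ell_2(u)&=v^2+v_t^2+|\nabla v|^2 &&\text{on }\Gamma_2=\Omega\times\{0\},\\
\ell_3(u)&=v^2+v_t^2+|\nabla_\tau v|^2 &&\text{on }\Gamma_3=\partial\Omega\times[0,T].
\end{align*}
They involve $u^*$ only through the data $f,\varphi,\psi,g$, and they satisfy
\begin{equation}\label{eq:pointwise}
0\le\ell_j(u)\le C\|u-u^*\|_{C^2}^2\le C\qquad(u\in\cP).
\end{equation}

\begin{remark}
When the boundary norm is written out in \cite{JLYY}, it contains the full gradient of $u-g$. The identity $\cL(u^*)=0$ used there then requires $\nabla g=\nabla u^*$ on $\Gamma_3$, so this convention replaces $\nabla_\tau v$ by $\nabla v$ in $\ell_3$. All statements and proofs below hold for both conventions.
\end{remark}

Let $\mu_j$ be the uniform probability measure on $\Gamma_j$, and let $\hat\mu_j$ be the empirical measure of the training points in $\Gamma_j$. The risk and the empirical risk are
\[
\cL(u)=\sum_{j=1}^3|\Gamma_j|\,\mu_j\ell_j(u),\qquad \hL(u)=\sum_{j=1}^3|\Gamma_j|\,\hat\mu_j\ell_j(u).
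\]
There are $NK$, $N$ and $MK$ training points in $\Gamma_1$, $\Gamma_2$ and $\Gamma_3$, respectively. We distinguish two ways of drawing them.
\begin{itemize}
\item \emph{Independent samples.} Within each $\Gamma_j$ the points are independent with law $\mu_j$.
\item \emph{Product samples.} The points are $(X_n,T_k)$, $(X_n,0)$ and $(Y_m,T_k)$, where $\{X_n\}_{n=1}^N$, $\{Y_m\}_{m=1}^M$ and $\{T_k\}_{k=1}^K$ are independent and uniform on $\Omega$, $\partial\Omega$ and $[0,T]$.
\end{itemize}
The formula for $\hL$ in \cite{JLYY} uses product samples. The proof of \cite[Theorem 3]{JLYY}, however, applies bounds for $NK$ and $MK$ independent points, so the setting it analyzes is that of independent samples.

The computed solution is any measurable choice $\hat u\in\cP$, and we put $\eps_{opt}=\hL(\hat u)-\inf_{\cP}\hL$. Empirical risk minimizers, which are the subject of \cite{JLYY}, have $\eps_{opt}=0$.

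\section{Convergence analysis of SPINNs}\label{sec:analysis}

The wave equation enters the analysis through the following inequality.

\begin{theorem}[Energy stability]\label{thm:energy}
For all $v\in C^2(\overline{\Omega_T})$ and $t\in[0,T]$,
\[
\int_{\Omega\times\{t\}}(v^2+v_t^2+|\nabla v|^2)\le C\left(\int_{\Gamma_1}(\Box v)^2+\int_{\Gamma_2}(v^2+v_t^2+|\nabla v|^2)+\int_{\Gamma_3}(v_t^2+|\nabla_\tau v|^2)\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:energy}.

\subsection{Risk decomposition}

Define
\[
\eps_{app}=\inf_{u\in\cP}\|u-u^*\|_{C^2}^2,\qquad
\Delta_j=\sup_{u\in\cP}(\mu_j-3\hat\mu_j)\ell_j(u),\qquad
\eps_{sta}=\sum_{j=1}^3|\Gamma_j|\Delta_j .
\]
By \eqref{eq:pointwise}, $\inf_\cP\hL\le C\eps_{app}$ for every sample. Hence
\begin{equation}\label{eq:decomp}
\cL(\hat u)\le3\hL(\hat u)+\eps_{sta}\le C\eps_{app}+3\eps_{opt}+\eps_{sta}.
\end{equation}

\subsection{Lower bound of risk}

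Apply Theorem \ref{thm:energy} to $v=\hat u-u^*$ and integrate in $t$. This gives
\begin{equation}\label{eq:lower}
\|\hat u-u^*\|_{H^1(\Omega_T)}^2\le C\cL(\hat u).
\end{equation}
The corresponding bound in \cite{JLYY} has $\cL(\hat u)^{1/2}$ on the right.

\subsection{Approximation error}

Because \eqref{eq:lower} is linear in the risk, a crude approximation rate is enough.

\begin{theorem}\label{thm:app}
For every $\cW\ge1$, we have $\eps_{app}\le C\cW^{-1/(d+1)}$.
\end{theorem}

The proof is in Appendix \ref{app:app}.

\subsection{Statistical error}

One estimate serves for all three parts of the loss.

\begin{theorem}\label{thm:sta}
Let $j\in\{1,2,3\}$. If $\hat\mu_j$ is the empirical measure of $n$ independent points with law $\mu_j$, then
\[
\E\Delta_j\le C\,\frac{\cW^2\log(en\cW)}{n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:sta}.

\subsection{Convergence rate of SPINNs}

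\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\cD\ge2$ and $\gamma>4d+6$. There are constants $C_1,C_2\ge1$, depending only on $d,T,\cD,\|u^*\|_{C^3}$ and, in the case of $C_2$, on $\gamma$, with the following property. For every $\eps>0$, if the samples are independent and
\[
\cW=\lceil C_1\eps^{-2(d+1)}\rceil,\qquad\min\{N,MK\}\ge C_2\eps^{-\gamma},
\]
then
\begin{equation}\label{eq:main}
\E\|\hat u-u^*\|_{H^1(\Omega_T)}^2\le\eps^2+C\,\E\eps_{opt}.
\end{equation}
In particular, take the parameters of \cite[Theorem 4]{JLYY}, namely this width, $\cD=[\log_2d]+2$ and
\begin{equation}\label{eq:sizes}
N=\lceil C_2\eps^{-4(d+3+\delta)}\rceil,\qquad K=\lceil C_2\eps^{-4(k_1+\tilde k_1)}\rceil,\qquad M=\lceil C_2\eps^{-4(k_2+\tilde k_2)}\rceil,
\end{equation}
where $\delta>0$, $k_1+k_2=2+\delta$ and $\tilde k_1+\tilde k_2=d+1$. Then every empirical risk minimizer satisfies
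\[
\E\|\hat u-u^*\|_{H^1(\Omega_T)}\le\eps .
\]
\end{theorem}

\begin{proof}
Put $n=\min\{N,MK\}$. Each $\Gamma_j$ carries at least $n$ points, and the bound of Theorem \ref{thm:sta} decreases in $n$. So \eqref{eq:decomp}, \eqref{eq:lower} and Theorems \ref{thm:app} and \ref{thm:sta} give
\begin{equation}\label{eq:oracle}
\E\|\hat u-u^*\|_{H^1(\Omega_T)}^2\le C\cW^{-1/(d+1)}+C\,\frac{\cW^2\log(en\cW)}{n}+C\,\E\eps_{opt}.
\end{equation}
Every element of $\cP$ has $H^1$ error at most $C$, so we may assume $\eps\le C$. Choose $C_1$ so that the first term is at most $\eps^2/3$. Then $\cW\le C\eps^{-2(d+1)}$. For $0<\alpha<1$, the inequality $\log y\le y^\alpha/\alpha$ bounds the second term by
\[
C\alpha^{-1}C_2^{\alpha-1}\,\eps^{\gamma(1-\alpha)-2(d+1)(2+\alpha)} .
\]
Since $\gamma>4d+6$, we can choose $\alpha$ so that the exponent of $\eps$ equals $2$. For large $C_2$ this term is then at most $\eps^2/3$, which proves \eqref{eq:main}.

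The sizes \eqref{eq:sizes} satisfy the hypothesis with $\gamma=4(d+3+\delta)$, and the last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Since $4(d+3+\delta)>4d+7$, the case $\gamma=4d+7$ shows that any positive prefactors may be used in \eqref{eq:sizes} once $\eps$ is small.

\section{Product samples}\label{sec:grid}

\subsection{A counterexample}

The conditions in \eqref{eq:sizes} restrict only the product $MK$, so $K$ may be small. A product sample then sees too few time slices.

\begin{proposition}\label{prop:counter}
Let $u^*\equiv1$. Take the width of Theorem \ref{thm:main} and product samples of sizes \eqref{eq:sizes}, with arbitrary positive prefactors and $k_1+\tilde k_1<1/4$. For all small $\eps$ and every sample, there is an empirical risk minimizer with $\|\hat u-u^*\|_{H^1(\Omega_T)}>\eps$.
\end{proposition}

\begin{proof}
The B-spline $\beta(s)=\sum_{i=0}^4(-1)^i\binom4i\rho(s-i)$ is a nonzero $C^2$ function supported in $[0,4]$. The times $T_k$ cut $[0,T]$ into at most $K+1$ intervals $[a_i,a_i+4h_i]$. Set
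\[
\hat u(x,t)=1+c\sum_ih_i^2\,\beta\big((t-a_i)/h_i\big),
\]
with $c=c(T)>0$ so small that $\|\hat u\|_{C^2}\le2$. This network has at most $5(K+1)=o(1/\eps)$ neurons, and its depth can be raised to $\cD$ as in Appendix \ref{app:app}. So $\hat u\in\cP$ for small $\eps$. The function $\hat u-1$ and its derivatives of order at most two vanish at $t=0$ and at every $T_k$. Hence $\hL(\hat u)=0$. However, $\sum_ih_i=T/4$, so by convexity
\[
\|\hat u_t\|_{L^2(\Omega_T)}^2=c^2\|\beta'\|_{L^2}^2\sum_ih_i^3\ge\frac{c^2\|\beta'\|_{L^2}^2(T/4)^3}{(K+1)^2},
\]
which exceeds $\eps^2$ for small $\eps$.
\end{proof}

\begin{remark}
Choosing a different minimizer does not save the statement. If $k_1=\tilde k_1=0$, then $K$ does not depend on $\eps$. With probability $2^{-K}$ all $T_k$ lie in $[0,T/2]$, and then the two solutions $u^*_\pm=\pm\max\{t-T/2,0\}^4$ give the same $\cP$ and the same $\hL$. For one of them, any rule based on $\cP$ and $\hL$ has expected error at least $2^{-K}\|u^*_+\|_{H^1(\Omega_T)}$.
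\end{remark}

\subsection{A corrected statement}

\begin{theorem}\label{thm:grid}
Let $\gamma>4d+6$ and $\gamma'>d-1$, and take the width of Theorem \ref{thm:main}. Then \eqref{eq:main} holds for product samples whenever
\[
\min\{N,K\}\ge C_2\eps^{-\gamma},\qquad M\ge C_2\eps^{-\gamma'},
\]
where $C_2$ now depends also on $\gamma'$. In particular, it holds for the sizes \eqref{eq:sizes} if $4(k_1+\tilde k_1)>4d+6$ and $4(k_2+\tilde k_2)>d-1$. Such exponents exist for every $\delta>0$ when $d\le7$.
\end{theorem}

\begin{proof}
For $\Delta_1$ we use Hoeffding's averaging argument \cite{hoeffding}. Let $n=\min\{N,K\}$. The measure $\hat\mu_1$ is the average, over all injections $\pi$ and $\pi'$ of $\{1,\dots,n\}$ into the two index sets, of the empirical measures of $(X_{\pi(i)},T_{\pi'(i)})_{i\le n}$. Each of these is an independent sample, and $\Delta_1$ is convex in $\hat\mu_1$. So the bound of Theorem \ref{thm:sta} holds for $\Delta_1$ with this $n$. It applies to $\Delta_2$ directly. By the proof of Theorem \ref{thm:main}, it remains to make $\E\Delta_3$ at most a small multiple of $\eps^2$.

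Cut each face of $\Omega$ into $m^{d-1}$ equal cubes and $[0,T]$ into $m$ equal intervals, and call their products cells. For $u\in\cP$, the function $\ell_3(u)^{1/2}$ is $C$-Lipschitz on each cell $Q$, so
\[
\sup_Q\ell_3(u)\le\tfrac43\inf_Q\ell_3(u)+Cm^{-2}.
\]
A cell with $\hat\mu_3(Q)\ge\frac49\mu_3(Q)$ therefore contributes at most $Cm^{-2}\mu_3(Q)$ to $(\mu_3-3\hat\mu_3)\ell_3(u)$. Any other cell contributes at most $C\mu_3(Q)$, and one of its two factors has received less than $\frac23$ of its expected number $\lambda$ of points. By Chernoff's inequality, this happens to a given factor with probability at most $e^{-\lambda/18}$. Summing over the cells,
\[
\E\Delta_3\le C\Big(m^{-2}+e^{-M/(36dm^{d-1})}+e^{-K/(18m)}\Big).
\]
Take $m=\lceil A/\eps\rceil$ with $A$ large, and then take $C_2$ large. Since $\gamma'>d-1$, $\gamma>1$ and $\eps\le C$, the right side is as small a multiple of $\eps^2$ as we wish.

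Finally, the exponents of $1/\eps$ in $K$ and $M$ in \eqref{eq:sizes} add up to $4d+12+4\delta$, which exceeds $(4d+6)+(d-1)$ when $d\le7$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence rate of SPINNs follows from an energy identity, spline interpolation of cosines, and a count of the level sets of the loss. For independent samples this gives the whole theorem of \cite{JLYY}, with fewer training points. For product samples a restriction on the exponents is unavoidable. We have not determined the exact range of valid exponents in that case. For $d\ge8$ and small $\delta$, Theorem \ref{thm:grid} requires a larger product $MK$ than \eqref{eq:sizes} provides.

\section{Appendix}

\subsection{Appendix for energy stability}\label{app:energy}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Let $x_0$ be the center of $\Omega$ and put $q=(x-x_0)/\sqrt d$. Then $|q|\le\frac12$, and $q\cdot\nu=c:=1/(2\sqrt d)$ on every face, where $\nu$ is the outer normal. Define
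\[
w=v_t-q\cdot\nabla v,\qquad H=v^2+v_t^2+|\nabla v|^2-2v_t\,q\cdot\nabla v,\qquad F=2w\nabla v+(|\nabla v|^2-v_t^2)\,q .
\]
The density $H$ lies between $\frac12$ and $\frac32$ times $v^2+v_t^2+|\nabla v|^2$. Direct differentiation gives
\[
H_t-\operatorname{div}F=2w\,\Box v+2vv_t+\tfrac2{\sqrt d}|\nabla v|^2+\sqrt d\,(v_t^2-|\nabla v|^2)\le(\Box v)^2+CH .
\]
On the boundary, the square of the normal derivative $v_\nu$ has a negative coefficient, so Young's inequality removes it:
\[
F\cdot\nu=-cv_\nu^2+2v_\nu(v_t-q\cdot\nabla_\tau v)+c(|\nabla_\tau v|^2-v_t^2)\le C(v_t^2+|\nabla_\tau v|^2).
\]
By the divergence theorem,
\[
\frac d{dt}\int_\Omega H\le C\int_\Omega H+\int_\Omega(\Box v)^2+C\int_{\partial\Omega}(v_t^2+|\nabla_\tau v|^2),
\]
and Gronwall's inequality completes the proof.
\end{proof}

\subsection{Appendix for approximation error}\label{app:app}

On an interval $[-R,R]$, the four functions $\rho(s+R+i)=(s+R+i)^3$, $1\le i\le4$, span the cubic polynomials. This has two consequences. First, a $C^2$ cubic spline with $J$ pieces is a linear combination of $J+3$ shifts of $\rho$, namely these four and one for each interior knot. Second, four neurons reproduce the identity on any bounded interval. So a network with one hidden layer and $\cW\ge4$ can be extended to depth $\cD$ without changing it on $\overline{\Omega_T}$.

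\begin{proof}[Proof of Theorem \ref{thm:app}]
By higher order reflection across the faces of the box and a smooth cutoff, extend $u^*$ to a function $U$ on $\R^{d+1}$ that has period $T+2$ in each variable and satisfies $\|U\|_{C^3(\R^{d+1})}\le C$. Three integrations by parts bound its Fourier coefficient at a frequency $\omega\ne0$ by $C|\omega|^{-3}$.

Fix a real Schwartz function $\chi$ with integral one whose Fourier transform is supported in the unit ball. For an integer $m\ge1$, let $U_m(z)=\int U(z-y/m)\chi(y)\,dy$. The derivatives of $U$ of order at most two are $C$-Lipschitz, so $\|U_m-U\|_{C^2}\le C/m$. The convolution multiplies the coefficient at $\omega$ by $\hat\chi(\omega/m)$. Hence $U_m$ is a constant plus at most $Cm^{d+1}$ terms
\[
a_\omega\cos(\omega\cdot z+b_\omega),\qquad0<|\omega|\le m,\quad|a_\omega|\le C|\omega|^{-3}.
\]

Write such a term as $G(s)$ with $s=\omega\cdot z/|\omega|\in[-R,R]$, where $R=\sqrt{d+T^2}$. Then $|G^{(4)}|\le Cm$. Interpolate $G''$ piecewise linearly on $J=m^{d+1}$ equal subintervals and integrate twice, matching $G$ and $G'$ at $-R$. The result is a $C^2$ cubic spline within $Cm/J^2$ of $G$ in $C^2([-R,R])$. Summing over $\omega$, we obtain a network $\bar u$ with one hidden layer of at most $C_0m^{2(d+1)}$ neurons, for a constant $C_0\ge4$, such that
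\[
\|\bar u-u^*\|_{C^2}\le C/m+Cm^{d+2}/J^2\le C/m .
\]

If $\cW\ge C_0$, take $m=\lfloor(\cW/C_0)^{1/(2d+2)}\rfloor$ and extend $\bar u$ to depth $\cD$. Then $\|\bar u-u^*\|_{C^2}^2\le C\cW^{-1/(d+1)}$. If $\|\bar u-u^*\|_{C^2}\le\|u^*\|_{C^2}$, then $\bar u\in\cP$. Otherwise $0\in\cP$ is an even better approximation. The zero network also gives the claimed bound when $\cW<C_0$.
\end{proof}

\subsection{Appendix for statistical error}\label{app:sta}

We first count sign patterns of polynomials, and then level sets of the loss.

\begin{lemma}\label{lem:signs}
Let $Q_1,\dots,Q_m$ be real polynomials on $\R^p$ of degree at most $r$, where $m,r\ge1$. Then the vector $(\one\{Q_i(\theta)>0\})_{i\le m}$ takes at most $(2mr+1)^p$ values.
\end{lemma}

\begin{proof}
For each value choose one point at which it is taken. After subtracting a small positive constant from every $Q_i$, the vectors at the chosen points are unchanged and no $Q_i$ vanishes at any of them. For small $\eta>0$, the polynomial
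\[
G(\theta)=\prod_{i=1}^mQ_i(\theta)^2-\eta\sum_{k=1}^p\theta_k^{2mr+2}
\]
is positive at all chosen points. The open set $\{G>0\}$ is bounded, and no $Q_i$ vanishes on it. So the chosen points lie in different components of this set. In each of these components pick a point where $G$ is largest, and let $V$ be the resulting finite set.

On $V$ we have $\partial G/\partial\theta_k=0$, which expresses $\theta_k^{2mr+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on $V$ with one of degree at most $2mr$ in each variable. The latter form a space of dimension $(2mr+1)^p$. Since every function on a finite set is the restriction of a polynomial, $|V|\le(2mr+1)^p$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $j$, a level $s\in\R$ and points $z_1,\dots,z_{2n}\in\Gamma_j$. As $\theta$ ranges over $\R^p$, the vector $(\one\{\ell_j(u_\theta)(z_i)>s\})_{i\le2n}$ takes at most $S=(4n\cW3^{\cD}+1)^{p\cD}$ values.
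\end{lemma}

\begin{proof}
The \emph{state} of a neuron at $z_i$ records whether its input $y$ is positive there. If it is, replace $\rho(y)$ by $y^3$, and otherwise replace it by $0$. The replacement has the same value and the same first two derivatives as $\rho$ at that input, even when $y=0$. By the chain rule, it does not change $u_\theta$ or its derivatives of order at most two at $z_i$.

Once the states in the layers before layer $l$ are fixed and these replacements are made, the inputs of layer $l$ are polynomials in $(\theta,z)$. Their degree in $\theta$ is at most $r_l$, where $r_1=1$ and $r_{l+1}=3r_l+1$, so $r_l<3^l/2$. Apply Lemma \ref{lem:signs} to the $2n\cW$ inputs of a hidden layer at the $2n$ points. For each choice of the earlier states, it leaves at most $(4n\cW3^{\cD}+1)^p$ choices for the states of this layer.

When the states of all $\cD-1$ hidden layers are fixed, each $\ell_j(u_\theta)(z_i)-s$ agrees with a fixed polynomial in $\theta$ of degree at most $2r_{\cD}<3^{\cD}$. One more application of Lemma \ref{lem:signs} gives the last of the $\cD$ factors.
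\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sta}]
Replacing $\cP$ by a countable subset that is dense in the $C^2$ norm does not change $\Delta_j$, and it makes all suprema below measurable. By \eqref{eq:pointwise}, $\ell_j(u)=\int_0^C\one\{\ell_j(u)>s\}\,ds$. Therefore
\begin{equation}\label{eq:layer}
\Delta_j\le\int_0^CD_s\,ds,\qquad D_s=\sup_u\,(\mu_j-3\hat\mu_j)\one\{\ell_j(u)>s\}.
\end{equation}

Fix $s$. Let $z_1,\dots,z_n$ be the sample and $z_1',\dots,z_n'$ an independent copy. Let $a_i(u)$ and $a_i'(u)$ be the values of $\one\{\ell_j(u)>s\}$ at $z_i$ and $z_i'$. With independent uniform signs $\sigma_i$,
\[
n\,\E D_s\le\E\sup_u\sum_{i=1}^n(a_i'-3a_i)=\E\sup_u\sum_{i=1}^n\xi_i,\qquad\xi_i=2\sigma_i(a_i'-a_i)-(a_i+a_i').
\]
The inequality is Jensen's. The equality holds because $\xi_i=a_i'-3a_i$ when $\sigma_i=1$, while changing $\sigma_i$ amounts to exchanging $z_i$ and $z_i'$.

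Now condition on the $2n$ points. If $a_i=a_i'$, then $\xi_i\le0$. Otherwise $\xi_i$ equals $1$ or $-3$ with equal probability. Since $e^{1/2}+e^{-3/2}<2$, in both cases $\E_\sigma e^{\xi_i/2}\le1$. By Lemma \ref{lem:count}, at most $S$ vectors $(a,a')$ occur. Jensen's inequality thus gives
\[
\E_\sigma\max_{(a,a')}\sum_{i=1}^n\xi_i\le2\log\sum_{(a,a')}\prod_{i=1}^n\E_\sigma e^{\xi_i/2}\le2\log S .
\]
So $\E D_s\le(2\log S)/n$ for every $s$. As $p\le C\cW^2$, we have $\log S\le C\cW^2\log(en\cW)$, and the theorem follows from \eqref{eq:layer}.
\end{proof}

\end{document}
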